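\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Active Auditing with Bias Probes:\\ A Short Proof of the Query Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

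\begin{document}
\maketitle

\begin{abstract}
A fairness auditor who may only compare a model's decisions across groups has to learn a
\emph{bias probe}. Ajarra and Basu bound the number of queries this takes by the minimum of three
terms in the multi-star number and the DS dimension. All three terms rest on the optimal sample
complexity of multiclass learning, whose proof passes through the density of one-inclusion
hypergraphs, an orientation theorem, two martingale bounds and a majority vote. We prove the full
query bound without any of these. A determinant encodes each labeling of a sample by one half of
the sample. One application of Cauchy--Schwarz then shows that posterior sampling has the optimal
error rate, with high probability, under every prior. The same encoding replaces the multiclass
Sauer lemma. The only results we quote are the finite minimax theorem and the Vapnik--Chervonenkis
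inequality, the latter for unlabeled data alone. Our auditor also returns a member of the probe
class.
\end{abstract}

\tableofcontents

\section{Introduction}

An external audit of a deployed classifier proceeds through queries, and every answer discloses
something about the model. \citet{AB26} limit this disclosure by letting the auditor submit one
individual from each of $k$ protected groups and see only the differences between the $k$
decisions. The map from such tuples to their differences is the model's bias probe, and its mean
gives all pairwise statistical parity gaps. Their main theorem bounds the number of queries needed
to learn this map.

Their proof draws a sample large enough for passive learning, recovers its responses with few
queries, and hands them to an optimal multiclass learner. That learner is the deepest part of the
argument, and it is imported from \citet{Pab26}. The usual bound for an arbitrary consistent
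probe is no substitute, since it loses factors of $k$ and $\log(1/\epsilon)$. We therefore ask:
\begin{quote}
\textbf{\textit{Q}}: Does the query bound have a short proof from first principles that loses no
more than a constant factor?
\end{quote}
We give one. Its starting point is that unlabeled data cost no queries, so the auditor may act as
if the distribution were known. By the minimax theorem, it may then also act as if the target were
drawn from a known prior. In that situation a draw from the posterior is accurate, and two short
computations prove it.

\subsection{Related Work}

\paragraph{Multiclass Learning.}
The DS dimension is due to \citet{DS14}. The known route to the optimal passive bound has four
stages. \citet{HMMS26} show that the functions on a class of DS dimension $d$ are spanned by
monomials in at most $d$ coordinates, and deduce a sharp Sauer lemma. \citet{Pab26} derives from
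this a bound on the density of the one-inclusion hypergraph. Orienting the hypergraph gives a
leave-one-out predictor \citep{HLW94,DS14}. Finally, \citet{ACSZ23} use a reverse and a forward
martingale to analyze a vote among such predictors. We keep the first stage and bypass the other
three. The first half of the proof of Lemma~\ref{lem:code} is a short proof of the spanning lemma
of \citet{HMMS26}, phrased without polynomials as in \citet{Li26}. The second half is the classical
passage from a nonzero determinant to a matching.

\paragraph{Posterior Sampling and Compression.}
\citet{HKS94} bound the expected error of posterior sampling for binary classes.
\citet{ADDST25} combine posterior sampling with minimax to make a given learner proper when the
marginal distribution is known. We use the same combination, but prove a tail bound directly
instead of starting from another learner. Cutting the sample into $2d$ blocks is an idea of
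\citet{BHMZ20}, who apply it to stable compression schemes. Their argument does not apply to our
encoding, which depends on the whole unlabeled sample and need not be stable.

\paragraph{Active and Exact Learning.}
Querying only points of disagreement goes back to \citet{CAL94}. \citet{HY15} introduced the star
number, related it to teaching sets, and proved binary bounds of the present shape. Our Step~2 is
the last-point induction of \citet{AB26}, arranged so that its product is a binomial coefficient.
The exact learning bound in Step~3 is due to \citet{Mos83} and \citet{Heg95}, and the two-case
argument for it appears in \citet{Bsh17}. We run that argument directly on stars and for any
alphabet.

\subsection{Summary of contributions}

\begin{itemize}
\item \textbf{A direct proof of the passive term.} For every prior, posterior sampling from $N$
examples has error above $\eta$ with probability at most $4^de^{-\eta N/4}$
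(Proposition~\ref{prop:select}). The derivation of this inequality from an encoding is the new
idea of the paper.
\item \textbf{A self-contained proof of all three terms.} The same encoding counts labelings, and
one observation about stars drives both query procedures. This proves the upper bound of
\citet{AB26} with an absolute constant (Theorem~\ref{thm:upper}), without quoting a learning
theorem, a Sauer lemma or a teaching-dimension bound.
\item \textbf{An output in the probe class.} Their definition of auditing asks for an estimate in
the probe class. The majority vote used in their proof need not lie there. Our estimate does.
\end{itemize}

\section{Problem Formulation: Learning Bias Probes}

Let $\cZ_1,\dots,\cZ_k$ be the protected groups, $k\ge2$, and let
$\cX=\cZ_1\times\dots\times\cZ_k$. A binary classifier $h$ has the probe
$f_h(z_1,\dots,z_k)=(h(z_i)-h(z_j))_{i<j}$. Probes take values in a set $\cY$ of size $L=2^k-1$.
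Let $\cF$ be the class of probes of a hypothesis class. We use nothing about $\cF$ except that it
consists of maps $\cX\to\cY$.

The coupling $\nu$ is a fixed distribution on $\cX$, and the model owner holds an unknown
$f^\star\in\cF$. The auditor draws unlabeled points from $\nu$. A \emph{query} asks for the
response $f^\star(x)$ at one of them. We write $\nu(f\ne g)$ for the mass of the set where $f$ and
$g$ differ. Logarithms are natural unless a base is shown, and the usual measurability conventions
are in force.

\begin{definition}[PAC Active Auditor]
Let $\epsilon,\delta\in(0,1)$. A randomized auditor is \emph{$(\epsilon,\delta)$-PAC} if, for
every $\nu$ and every $f^\star\in\cF$, its output $\hat f$ satisfies
$\nu(\hat f\ne f^\star)\le\epsilon$ with probability at least $1-\delta$.
\end{definition}

\paragraph{Organization.}
Section~\ref{sec:complexities} proves one fact about each complexity measure.
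Section~\ref{sec:bounds} states the bounds and the algorithm. Appendix~\ref{app:proofs} proves the
bounds, and Appendix~\ref{app:aux} states the two classical theorems we quote.

\section{Query-Efficient Audits with Bias Probes}

\subsection{Information Complexities}\label{sec:complexities}

The \emph{trace} of $f$ on a sequence $S=(x_1,\dots,x_N)$ is $f|_S=(f(x_1),\dots,f(x_N))$, and
$\cF|_S$ is the set of all traces. Points may repeat. Two vectors are \emph{$i$-neighbors} if they
differ in coordinate $i$ and nowhere else.

\begin{definition}[DS Dimension]
A nonempty $B\subseteq\cY^m$ is a \emph{pseudo-cube} if each of its elements has an $i$-neighbor
in $B$ for each $i\in[m]$. The dimension $d=\mathrm{DS}_k$ is the supremum of the $m$ such that
$\cF|_S$ contains a pseudo-cube for some $S\in\cX^m$.
\end{definition}

\begin{definition}[Multi-star Number]
Points $x_1,\dots,x_m$ form a \emph{star} if there are $f_0,\dots,f_m\in\cF$ such that, for
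$i,j\in[m]$, we have $f_i(x_j)\ne f_0(x_j)$ exactly when $i=j$. The number $s=\mathfrak s_k$ is
the supremum of the sizes of stars.\footnote{Nothing is required of the $f_i$ outside the $m$
points. This is the definition of \citet{HY15}, and the one used in the proofs of \citet{AB26}.}
\end{definition}

We assume $1\le d<\infty$, so that $s\ge1$. If $d=0$ there is only one probe, and if $d=\infty$
the upper bound is vacuous. The value $s=\infty$ is allowed.

\begin{claim}\label{claim:star}
Let $S\in\cX^N$, $g\in\cY^N$ and $T\subseteq[N]$. Suppose that for each $i\in T$ some
$v^i\in\cF|_S$ differs from $g$ at $i$ and agrees with $g$ on $T\setminus\{i\}$. Then $|T|\le s+1$.
\end{claim}

\begin{proof}
Fix $j\in T$. Since $v^j$ equals $g$ on $T\setminus\{j\}$, the points indexed by
$T\setminus\{j\}$ form a star with center $v^j$ and witnesses $v^i$.
\end{proof}

\begin{lemma}[Encoding]\label{lem:code}
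Let $S\in\cX^N$ with $N\ge d$, and let $V=\cF|_S$. Let $\cJ$ be a family of subsets of $[N]$ such
that every $d$-element subset of $[N]$ lies in a member of $\cJ$. Then one can choose
$J(v)\in\cJ$ for each $v\in V$ so that
\[
v\longmapsto\bigl(J(v),\,v|_{J(v)}\bigr)\quad\text{is injective.}
\]
In particular, taking for $\cJ$ all $d$-element subsets, $|V|\le\binom Nd L^d\le(eNL/d)^d$.
\end{lemma}

\begin{proof}
For $I\subseteq[N]$, let $E_I\subseteq\R^V$ be the space of functions of $v$ that depend only on
$v|_I$. It is spanned by the indicators $\one_w(v)=\one[v|_I=w]$, $w\in V|_I$. Suppose $|I|>d$, and
put
\[
W=\sum_{i\in I}E_{I\setminus\{i\}},\qquad B=\{w\in V|_I:\one_w\notin W\}.
\]
Let $w\in B$ and $i\in I$. The indicators of $w$ and of all its $i$-neighbors in $V|_I$ add up to
a function in $E_{I\setminus\{i\}}\subseteq W$, so one of these neighbors is also in $B$. There is
no pseudo-cube of dimension $|I|$, so $B$ is empty and $E_I=W$. Descending from $I=[N]$ gives
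$\R^V=\sum_{|I|=d}E_I=\sum_{J\in\cJ}E_J$.

Hence $\R^V$ has a basis of indicators $\one_w$, indexed by $|V|$ pairs $(J,w)$ with $J\in\cJ$ and
$w\in V|_J$. The square matrix $(\one_w(v))$ is invertible, so some term in the expansion of its
determinant is nonzero. This term matches each $v$ to its own pair $(J,w)$ with $v|_J=w$.
\end{proof}

\subsection{Manipulation-free Regime}\label{sec:bounds}

\subsubsection{Hardness Results}

For completeness we record the companion lower bound. Its proof in Appendix~\ref{app:lower}
condenses that of \citet{AB26} and contains no new idea.

\begin{theorem}[Lower Bound; \citealp{AB26}]\label{thm:lower}
Let $\epsilon<1/4$ and $\delta<1/2$. If an $(\epsilon,\delta)$-PAC auditor makes at most $q$
queries, then
\[
q\ge\max\Bigl\{\tfrac{1-2\delta}{1-\delta}\min\bigl\{s,\lfloor\tfrac1{2\epsilon}\rfloor\bigr\},\;
\bigl[1-2\epsilon-2\delta(1-\epsilon)\bigr]_+\,d\Bigr\}.
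\]
\end{theorem}

\subsubsection{Algorithm Design and Upper Bounds}

The algorithm $k$-\textsc{ALeBi} of \citet{AB26} ends by selecting a consistent probe. The next
result says how to select it.

\begin{proposition}[Selection Rule]\label{prop:select}
Let $\rho$ be a finitely supported distribution on $\cX$, let $\eta\in(0,1)$, and let $N$ be a
positive multiple of $2d$. There is a randomized rule, depending only on $\cF,\rho,\eta,N$, that
receives $S\sim\rho^N$ and $f^\star|_S$ and returns $\hat f\in\cF$ with $\hat f|_S=f^\star|_S$,
such that
\[
\prob\bigl[\rho(\hat f\ne f^\star)>\eta\bigr]\le4^d e^{-\eta N/4}
\qquad\text{for every }f^\star\in\cF.
\]
\end{proposition}

Put
\[
n=\Bigl\lceil\frac{d+\log(4/\delta)}{\epsilon}\Bigr\rceil,\qquad \sigma=\min\{s,n\},\qquad
N=2d\Bigl\lceil\frac{6n}d\Bigr\rceil,\qquad b=\min\{s+1,N\}.
\]
Since $d\le n$, we have
\begin{equation}\label{eq:sizes}
12n\le N\le14n,\qquad \max\{2,\sigma\}\le b\le14\sigma .
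\end{equation}
Algorithm~\ref{alg:audit} chooses among three query budgets:
\[
q_1=N,\qquad q_2=b\log_2\frac{2eN}{b}+\log_2\frac2\delta,\qquad
q_3=\frac{3b}{\log b}\,d\log\frac{eNL}{d}.
\]

\begin{algorithm}[ht]
\caption{Active auditor}\label{alg:audit}
\begin{algorithmic}[1]
\State Draw an unlabeled pool of $M$ points from $\nu$, with $M$ as in Appendix~\ref{app:upper}.
Let $\rho$ be its empirical distribution.
\State Draw $S=(X_1,\dots,X_N)\sim\rho^N$.
\State Recover $f^\star|_S$ by the procedure with the smallest budget:
\Statex \quad $q_1$: query every point of $S$.
\Statex \quad $q_2$: run \textsc{Scan} (Lemma~\ref{lem:scan}); if it is about to exceed $q_2$
queries, return any probe.
\Statex \quad $q_3$: run \textsc{Split-or-Cover} (Lemma~\ref{lem:split}).
\State \Return the probe given by Proposition~\ref{prop:select} with $\eta=\epsilon/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bounds; \citealp{AB26}]\label{thm:upper}
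For all $\epsilon,\delta\in(0,1)$, Algorithm~\ref{alg:audit} is $(\epsilon,\delta)$-PAC and
returns a member of $\cF$. On every run its number of queries is at most an absolute constant times
\[
\min\Bigl\{\,n,\;\;(e-1)\,\sigma\log\frac{en}{\sigma}+\log\frac2\delta+1,\;\;
\frac{\sigma}{1\vee\log\sigma}\,d\log\frac{en(2^k-2)}{d}\Bigr\}.
\]
\end{theorem}

Proposition~\ref{prop:select} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}.

\begin{remark}[The choice of procedure]
\citet{AB26} state the theorem for $k$-\textsc{ALeBi}, whose query loop is \textsc{Scan}. Their
proof, like ours, truncates this loop for the second term and replaces it for the third. The
replacement is necessary. Let $\nu$ be uniform on $r$ disjoint intervals, and let $\cF$ consist of
$0$ and the indicators of initial segments of a single interval. (Take $k=2$ and $h=0$ on the
second group.) Then $d=1$ and $s=\Theta(r)$. For $f^\star=0$, \textsc{Scan} queries every new
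minimum in every interval. When $n=r^2$ this is $\Theta(r\log r)$ queries on average, while the
third term is $O(r)$.
\end{remark}

\begin{remark}[Unlabeled data]
The theorem counts queries only. Our pool has size
$M=O((dk+d\log(1/\epsilon)+\log(1/\delta))/\epsilon^2)$, against $n$ draws in the original proof.
If $\nu$ is given and finitely supported, one takes $\rho=\nu$ and needs no pool. With sample
access alone, $O(n)$ draws cannot in general yield an output in $\cF$, by the lower bound of
\citet{BHMZ20} for proper learning. If an output outside $\cF$ is acceptable, Steps~2 and~3 below
can also feed the learner of \citet{Pab26} on $O(n)$ draws.
\end{remark}

\section{Conclusion}

The answer to \textbf{\textit{Q}} is yes. The DS dimension enters the upper bound only through
Lemma~\ref{lem:code}, and the multi-star number only through Claim~\ref{claim:star}. The selection
rule is the solution of a finite but possibly large game, and we make no claim about its running
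time.

\appendix
\part*{Appendix}

\section{Proofs of the Query Bounds}\label{app:proofs}

\subsection{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\nu$ be uniform on a star of size $m=\min\{s,\lfloor1/(2\epsilon)\rfloor\}$. Each point has
mass above $\epsilon$, so a successful output is correct on the whole star. Run the auditor against
$f_0,\dots,f_m$ with the same draws and coins. If the run against $f_0$ succeeds without querying
$x_i$, then the run against $f_i$ is identical and fails. Counting failures in expectation gives
$(1-\delta)(m-q)\le m\delta$, which is the first bound.

Next let $\nu$ be uniform on $d$ points carrying a pseudo-cube $B$, and let the target be uniform
on $B$. Given the draws, coins and answers, the target is uniform on the elements of $B$ consistent
with the answers. For an unqueried $i$, these elements split into classes of mutual $i$-neighbors,
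each of size at least two. So the output errs at $i$ with probability at least $1/2$. Hence
$(d-q)/(2d)\le\E\,\nu(\hat f\ne f^\star)\le\epsilon+\delta(1-\epsilon)$, which is the second bound.
\end{proof}

\subsection{Upper Bounds}\label{app:upper}

\subsubsection*{Step 1: Posterior sampling and the passive term}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Keep one probe for each restriction to the support of $\rho$. There are then finitely many targets
and finitely many deterministic rules that return a consistent probe. By the minimax theorem
(Theorem~\ref{thm:minimax}), it suffices to obtain the bound when the target $f$ is drawn,
independently of $S$, from a known prior $\pi$. We return a probe $g$ drawn from $\pi$ conditioned
on $g|_S=f|_S$. (On traces of prior mass zero, return any consistent probe.) Let $A$ be the event
$\rho(f\ne g)>\eta$.

Cut $[N]$ into $2d$ equal blocks, and let $\cJ$ consist of all unions of $d$ blocks. Then
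$|\cJ|\le4^d$, each member has size $N/2$, and each $d$-element set lies in a member. For every $S$,
fix an encoding $v\mapsto J(v)$ from Lemma~\ref{lem:code}. For $J\subseteq[N]$, let $S_J$ be the
subsequence indexed by $J$, and let $\pi_J(v)$ be the prior mass of the probes whose traces agree
with $v$ on $J$. Define
\[
R=\frac{\pi_{[N]}(v)}{\pi_{J(v)}(v)},\qquad\text{where }v=f|_S .
\]
Given $S$, the trace $v$ has probability $\pi_{[N]}(v)$. Since the encoding is injective,
\begin{equation}\label{eq:first}
\E[1/R\mid S]\le\sum_{v\in\cF|_S}\pi_{J(v)}(v)
\le\sum_{J\in\cJ}\ \sum_{w\in\cY^J}\pi\{f':f'|_{S_J}=w\}=|\cJ| .
\end{equation}
Given $S$, the pair $(f,g)$ has probability $\pi(f)\pi(g)\one[f|_S=g|_S]/\pi_{[N]}(f|_S)$, and the
denominator cancels the numerator of $R$. With sums over the support of $\pi$, this gives
\begin{align}
\E[R\,\one_A]
&\le\sum_{J\in\cJ}\ \sum_{f,g:\ \rho(f\ne g)>\eta}\pi(f)\pi(g)\;
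\E_S\,\frac{\one[f|_S=g|_S]}{\pi_J(f|_S)}\notag\\
&\le(1-\eta)^{N/2}\sum_{J\in\cJ}\E_S\sum_{f}\pi(f)\sum_g
\frac{\pi(g)\,\one[f|_{S_J}=g|_{S_J}]}{\pi_J(f|_S)}
\;=\;(1-\eta)^{N/2}\,|\cJ| .\label{eq:second}
\end{align}
The second inequality holds because $\pi_J(f|_S)$ depends on $S$ only through $S_J$, while $f$ and
$g$ agree at each of the other $N/2$ independent points with probability at most $1-\eta$. The
equality holds because the sum over $g$ is $1$. By Cauchy--Schwarz, \eqref{eq:first} and
\eqref{eq:second},
\[
\prob[A]\le\sqrt{\E[1/R]\;\E[R\,\one_A]}\le|\cJ|\,(1-\eta)^{N/4}\le4^de^{-\eta N/4}.\qedhere
\]
\end{proof}

\subsubsection*{Step 2: The first active term}

\textsc{Scan} visits $X_1,\dots,X_N$ in order. If all probes consistent with the responses at
$X_1,\dots,X_{t-1}$ agree at $X_t$, it infers the response at $X_t$. Otherwise it queries $X_t$.

\begin{lemma}\label{lem:scan}
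On an i.i.d.\ sample, \textsc{Scan} makes more than $q_2$ queries with probability at most
$\delta/2$.
\end{lemma}

\begin{proof}
Let $Q$ be the number of queries. We show that $\E\,2^Q\le\prod_{j=1}^t(1+b/j)$ for any $t\le N$
fixed points visited in uniformly random order. Apply Claim~\ref{claim:star} with $g$ the trace of
$f^\star$: at most $b$ of the $t$ responses are not determined by the other $t-1$. The last point is
queried exactly when its response is one of these, which has probability at most $b/t$. Given which
point is last, the others are in uniformly random order, so the bound follows by induction on $t$.
Shuffling an i.i.d.\ sample does not change its law. Hence
$\E\,2^Q\le\binom{N+b}{b}\le(2eN/b)^b$, and Markov's inequality finishes the proof.
\end{proof}

\subsubsection*{Step 3: The second active term}

\begin{lemma}\label{lem:split}
For every $S\in\cX^N$, a deterministic procedure, \textsc{Split-or-Cover}, finds $f^\star|_S$ with
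at most $q_3$ queries.
\end{lemma}

\begin{proof}
Let $U\subseteq\cF|_S$ be the set of traces consistent with the answers so far. While $|U|>1$, let
$g_i$ be a most frequent value of coordinate $i$ in $U$, put $A_i=\{v\in U:v_i\ne g_i\}$, and play
one of two rounds.
\begin{itemize}
\item \emph{Split.} If $|A_i|\ge|U|/\sqrt b$ for some $i$, query $i$. Any answer leaves at most
$|U|-|A_i|$ traces, so $\log|U|$ drops by at least $1/\sqrt b\ge(\log b)/(2b)$.
\item \emph{Cover.} Otherwise query all of an inclusion-minimal set $T$ with
$\bigcup_{i\in T}A_i=U\setminus\{g\}$. By minimality, each of these $A_i$ contains a trace that lies
in none of the others, so $|T|\le b$ by Claim~\ref{claim:star}. If all answers agree with $g$, the
target trace is $g$ and we stop. If not, the remaining traces lie in one $A_i$, so $\log|U|$ drops by
at least $(\log b)/2$.
\end{itemize}
Apart from at most $b$ queries in the last round, $\log|U|$ thus drops by at least $(\log b)/(2b)$
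per query. By Lemma~\ref{lem:code}, it starts at no more than $\Lambda=d\log(eNL/d)$. Also
$\Lambda\ge\log\binom Nd\ge\log N\ge\log b$. The number of queries is therefore at most
$b+2b\Lambda/\log b\le q_3$.
\end{proof}

\subsubsection*{Step 4: Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:code}, the sets $\{f\ne f^\star\}$, $f\in\cF$, cut out at most $(2eML/d)^d$
subsets of any $2M\ge d$ points. Let $M$ be the least integer with $M\ge\max\{d,8/\epsilon^2\}$ and
$4(2eML/d)^de^{-\epsilon^2M/32}\le\delta/4$. By Theorem~\ref{thm:vc}, except with probability
$\delta/4$,
\[
\nu(f\ne f^\star)\le\rho(f\ne f^\star)+\epsilon/2\qquad\text{for all }f\in\cF .
\]
Now condition on the pool. Applied to $S$ and the true responses, the selection rule gives
$\rho(\hat f\ne f^\star)\le\epsilon/2$ except with probability
\[
4^de^{-\epsilon N/8}\le4^de^{-\frac32(d+\log(4/\delta))}\le\delta/4 ,
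\]
where we used $N\ge12n$ and $4<e^{3/2}$. By Lemmas~\ref{lem:scan} and~\ref{lem:split}, the auditor
recovers the true responses except with probability $\delta/2$. A union bound shows that it is
$(\epsilon,\delta)$-PAC.

It never makes more than $\min\{q_1,q_2,q_3\}$ queries. By \eqref{eq:sizes} and
$L\le\frac32(2^k-2)$,
\[
q_1\le14n,\qquad
q_2\le14\sigma\log_2\frac{28en}{\sigma}+\log_2\frac2\delta,\qquad
q_3\le\frac{42\,\sigma}{(\log2)(1\vee\log\sigma)}\,d\log\frac{21en(2^k-2)}{d}.
\]
Since $\sigma\le n$ and $d\le n$, each of these is at most an absolute constant times the
corresponding term of the theorem.
\end{proof}

\section{Auxiliary Theorems}\label{app:aux}

\begin{theorem}[\citealp{vN28}]\label{thm:minimax}
For every finite real matrix $G$, we have
$\min_p\max_\pi p^{\top}G\pi=\max_\pi\min_p p^{\top}G\pi$, where $p$ and $\pi$ range over
probability vectors.
\end{theorem}

\begin{theorem}[\citealp{VC71}]\label{thm:vc}
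Let $\eta>0$ and $M\ge2/\eta^2$. Suppose that a family $\mathcal A$ of events cuts out at most
$\Pi$ subsets of any $2M$ points. Then the empirical distribution $\rho$ of $M$ independent draws
from $\nu$ satisfies
\[
\prob\Bigl[\sup_{A\in\mathcal A}|\rho(A)-\nu(A)|>\eta\Bigr]\le4\,\Pi\,e^{-\eta^2M/8}.
\]
\end{theorem}

\end{document}
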